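# Understanding when geometric and statistical skews add and when they cancel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nagarajan, Andreassen and Neyshabur traced a classifier's reliance on a spurious feature to two skews in the data, one geometric and one statistical, and analyzed each in isolation. An ordinary random sample contains both. We ask whether they can cancel, and find that the answer depends on the learner. For minimizers of a regularized loss, they add. Whatever the invariant features are, the spurious weight is at least half the log-odds of the spurious correlation plus an explicit memorization term, up to errors that vanish when many points influence the fit. Both terms are sharp, and a version of the bound holds for arbitrary nonlinear feature extractors. For gradient flow stopped at a finite time, the skews can cancel. We construct easy-to-learn tasks on which, with probability close to one, a positively correlated spurious feature receives an unboundedly negative weight. No regularized minimizer can imitate this behavior.

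## 1 Introduction

Suppose that the background of a training image agrees with its label with probability $p>1/2$ and disagrees with probability $q=1-p$. A classifier that uses the background becomes vulnerable once this correlation changes. Nagarajan et al. (2021) showed that linear classifiers use it even on *easy-to-learn* tasks, where the object alone determines the label.

They found two causes. The *geometric skew* arises because fitting the small minority group takes less norm than fitting the whole sample. Their lower bound on the max-margin classifier's spurious weight is positive only if the ratio of these norms is below $1/2$. The *statistical skew* arises because majority points contribute more of the gradient. They analyze it on *paired* datasets, in which both groups have exactly the same empirical distribution of invariant features. There, their proof shows that the spurious contribution to the logit never exceeds $\frac12\ln(p/q)$.

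A random sample is typically not paired, and its norm ratio can be close to one. In such a sample, the invariant part of the classifier can adapt to the particular points that fell in each group, which changes the pull on the spurious weight. **Can the geometry of the invariant features offset the statistical skew, or even reverse it?**

**Our contributions.**

1. We prove that the two skews add for regularized minimizers (Theorem 1). The quantity $\frac12\ln(p/q)$, a ceiling on paired data, becomes a floor on random data, and memorization raises that floor. The bound assumes no distribution for the invariant features and contains no complexity measure of the model class.
2. We obtain a lower bound for the max-margin classifier that applies to every $p>1/2$. It is asymptotically exact when all training points are support vectors.
3. We show that, for any model class, monotone loss and sample size, the spurious weight has the wrong sign with probability at most $q$ (Theorem 2). This is optimal.
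4. We show that gradient flow obeys neither law (Theorem 3). On some easy-to-learn tasks its spurious weight falls below $-c\ln n$ with probability as close to one as desired.

## 2 Related Work

**Reliance on spurious features.** The closest work is Nagarajan et al. (2021). Comparing the norm needed for memorization with the norm needed for a shortcut goes back to Sagawa et al. (2020). That paper, Puli et al. (2023) and Chaudhuri et al. (2023) assume Gaussian noise or particular tail behavior. Li (2026) analyzes ridge-logistic regression on two binary coordinates, and LaBonte and Muthukumar (2026) analyze SGD on an XOR model. Our lower bounds hold conditionally on an arbitrary invariant sample.

**Bias amplification.** Trained models often exaggerate correlations in their data (Zhao et al., 2017; Leino et al., 2019). Precise accounts of related effects are available in Gaussian models (Sur and Candès, 2019; Subramonian et al., 2024; Lyu et al., 2025). The population minimizer of the exponential loss is half the log-odds (Friedman et al., 2000), so $\frac12\ln(p/q)$ is the population weight of a conditionally independent bit. For this loss, Theorem 1 is thus an amplification theorem. We know of no earlier distribution-free result of this kind.

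**Implicit and explicit regularization.** On separable data, gradient descent and the ridge path approach the same direction (Soudry et al., 2018; Ji et al., 2020). In other settings, implicit bias cannot be described by a regularizer (Dauber et al., 2020; Vardi and Shamir, 2021). Theorem 3 gives such a separation for a linear model, visible in the sign of one weight. Its proof uses a piecewise-linear limit of the trajectory. Xiao and Jia (2026) derive this type of limit from a large initialization; we obtain it from unequal multiplicities.

**Borrowed techniques.** We resample one feature and use the validity of a rank, as in the conditional randomization test (Candès et al., 2018). Comparing an optimal value with a fixed solution's value on fresh data is standard in stochastic programming (Mak et al., 1999). Theorem 2 rests on the biased Erdős–Ko–Rado theorem.

## 3 Tasks and learners

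**Notations.** The training set consists of $n$ points $(x_{\mathrm{inv},i},x_{\mathrm{sp},i},y_i)$ with $y_i=\pm1$. We call $(x_{\mathrm{inv},i},y_i)_{i\le n}$ the *invariant sample* and write $\mu=p-q$.

**Constraint 1 (Two-valued spurious feature).** We have $x_{\mathrm{sp}}\in\{-B,B\}$. The *group* of point $i$ is $\sigma_i=y_ix_{\mathrm{sp},i}/B$.

**Constraint 2 (Independent groups).** Given the invariant sample, the $\sigma_i$ are independent with $\Pr[\sigma_i=1]=p\in(\frac12,1)$.

Every easy-to-learn task with the same correlation in both classes meets these constraints. Such tasks also have fully predictive invariant features, which Theorems 1 and 2 do not need. In those two theorems, the invariant sample is fixed and only $\sigma$ is random.

**Constraint 3 (Additive use).** The classifier has the form
$$h(x)=g_\theta(x_{\mathrm{inv}})+\langle w,\phi_\theta(x_{\mathrm{inv}})\rangle+w_{\mathrm{sp}}x_{\mathrm{sp}} .$$

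Here $\theta$ ranges over any set, such as the hidden weights of a deep network, and $\phi_\theta$ takes values in a Hilbert space. Put $s=Bw_{\mathrm{sp}}$ and $z_i=y_i\phi_\theta(x_{\mathrm{inv},i})$. The margin of point $i$ is
$$m_i=y_ig_\theta(x_{\mathrm{inv},i})+\langle w,z_i\rangle+\sigma_is .$$
In the worst-case domain, a test point is misclassified whenever its invariant margin is below $|s|$.

**Regularized minimizers.** The learner minimizes
$$J_\sigma(\theta,w,s)=\sum_i\ell(m_i)+R(\theta)+\frac\lambda2\left(\|w\|^2+\beta s^2\right),\tag{1}$$
where $R$ is arbitrary, $\lambda>0$ and $\beta\ge0$. Ordinary weight decay corresponds to $\beta=1/B^2$. A *minimizer* is a point attaining a finite global minimum. We allow two kinds of loss.

- A *smooth loss* is $\ell(m)=\psi(e^{-m})$, with $\psi$ concave and differentiable and $\psi'>0$. The exponential and logistic losses are examples.
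- The *hard margin* loss is $0$ for $m\ge1$ and $+\infty$ otherwise.

The model is *linear* if $\phi$ is fixed, $g_\theta$ is zero or a free intercept, $R=0$, and $\ell$ is convex.

Every minimizer has *dual weights* $\alpha_i\ge0$ satisfying
$$w=\sum_i\alpha_iz_i,\qquad \beta s=\sum_i\alpha_i\sigma_i.\tag{2}$$
For a smooth loss, $\alpha_i=-\ell'(m_i)/\lambda$. For the hard margin, they are the Lagrange multipliers of the quadratic program in $(w,s)$, divided by $\lambda$. Define
$$A=\sum_i\alpha_i,\qquad k=\frac{A^2}{\sum_i\alpha_i^2},\qquad K=\big(\langle z_i,z_j\rangle\big)_{i,j}.$$
The number $k$ counts the points that effectively influence the fit. For the logistic loss, $k\ge\sum_i(1+e^{m_i})^{-1}$. For the linear max-margin classifier, $A=\|w\|^2+\beta s^2$.

**Why is cancellation hard to rule out?** If the invariant margins were independent of $\sigma$, the statistical floor would follow from a concentration inequality. But they are fitted to $\sigma$, by a model that may be able to memorize all of it. Uniform convergence is therefore unavailable. We need to show that this dependence can push in only one direction.

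## 4 Failure due to both skews

We state the result informally here. Appendix A.1 gives the finite-sample statement and its proof.

**Theorem 1 (informal).** *Suppose that many points influence the fit and that weight decay on the spurious coordinate is negligible. Then, with high probability, a linear model trained with a smooth loss satisfies*
$$Bw_{\mathrm{sp}}\ \gtrsim\ \underbrace{\frac12\ln\frac pq}_{\text{statistical}}\ +\ \underbrace{\frac{p-q}{4pq}\cdot\frac{A}{\operatorname{tr}K^{-1}}}_{\text{geometric}}.\tag{3}$$
*The second term is zero if $K$ is singular. For the max-margin classifier, the first term is omitted. For an arbitrary nonlinear model, the bound holds for $B|w_{\mathrm{sp}}|$, with $\operatorname{tr}K^{-1}$ replaced by an explicit function of the learned Gram matrix and $\sigma$.*

To see why, redraw all the backgrounds while keeping the objects. If $|s|$ is below the right side of (3), we can adjust the trained model so that it fits the redrawn sample *strictly better* than it fit the original. The adjustment splits $|s|$ into two parts. One part passes through to the margins, which lowers the loss if that part is below the statistical term. The other part is offset by memorization, which lowers the norm if that part is below the geometric term. The original sample is then harder to fit than almost every redrawn one. This is unlikely, because all these samples have the same distribution.

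The bound is asymptotically an equality in three settings (Appendix A.2):

- the four-point task of Nagarajan et al., where only the first term is present;
- orthonormal features under the exponential loss, where both terms are present;
- the max-margin classifier when every point is a support vector, where only the second term is present.

Some condition on $k$ is needed, since one hard point can dictate the sign of $s$. Without any such condition, the following still holds.

**Theorem 2.** *Let $f$ range over any class of functions of $x_{\mathrm{inv}}$. Let $\ell$ be any nonincreasing loss, and let $P$ be any penalty, possibly depending on the invariant sample. Consider minimizing*
$$\sum_i\ell\big(y_if(x_{\mathrm{inv},i})+\sigma_is\big)+P(f,|s|).$$
*The probability that minimizers exist and all have $s<0$ is at most $q$. Equality can hold for the linear max-margin classifier.*

**Broader implications.** The quantity $\operatorname{tr}K^{-1}$ is the expected squared norm needed to interpolate uniformly random $\pm1$ labels. For the max-margin classifier, (3) therefore reads
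$$Bw_{\mathrm{sp}}\ \gtrsim\ \frac{p-q}{4pq}\cdot\frac{\text{squared norm used to fit the true labels}}{\text{squared norm needed to interpolate random labels}}.$$
This requires no minimum strength of correlation. On orthonormal features it gives the correct value $2p-1$, whereas the earlier norm-ratio bound is vacuous for all $p\le3/4$.

The theorem also shows what oversampling leaves behind. Take the exponential loss and $\beta=0$, and give minority points weight $\omega$. This is equivalent to multiplying the loss by $\sqrt\omega$ and replacing $s$ by $s+\frac12\ln\omega$. The usual choice $\omega=p/q$ removes the first term of (3), and the second remains as a floor.

## 5 Cancellation due to early stopping

Early stopping is often treated as a substitute for weight decay, so one might expect the same laws for gradient flow. They fail, even in sign.

**Theorem 3.** *Fix $p\in(\frac12,1)$ and $\eta>0$. There are $c>0$ and a finite set of invariant inputs with the following property. For every large $n$, there are an easy-to-learn task on these inputs, with $B=1$ and correlation $p$, and a deterministic time $t_n$. On $n$ i.i.d. samples from this task, gradient flow on the exponential loss, started at the origin with a linear model and no intercept, satisfies*
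$$\Pr\big[w_{\mathrm{sp}}(t_n)\le-c\ln n\big]\ge1-\eta .$$

The mechanism is that the flow remembers its path. At first it learns a positive spurious weight, so the invariant margins of rare majority points grow more slowly than those of rare minority points. While they lag, a second family of points pushes the parameters associated with them sideways. Later, a third family blocks further progress, and it blocks the displaced parameters slightly less. The majority points overtake the minority points, and the spurious weight turns negative to compensate.

**Broader implications.** Take $\eta<p$. Then Theorem 3 exceeds the probability allowed by Theorem 2 for some invariant sample. Hence the output of gradient flow cannot be represented as the unique minimizer of a nonincreasing loss plus a penalty on $(w,|w_{\mathrm{sp}}|)$. This remains true if the penalty is nonconvex and is tailored to the invariant sample and the stopping time.

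## 6 Conclusions and future work

For regularized minimizers, no geometry of the invariant features offsets the statistical skew, provided many points influence the fit. Memorization adds to it by at least an explicit amount. Gradient flow can escape this law because its state depends on the groups through its entire history.

Theorem 1 concerns global minimizers and a spurious feature that enters additively. It is a lower bound, and its geometric term is weak when $K$ is nearly singular. The tasks in Theorem 3 are deliberately extreme, and their probabilities depend on $n$. We have run no experiments. It remains open which natural conditions on the data make gradient flow obey (3).

## A Proofs

### A.1 Proof of Theorem 1 on the addition of the skews

Fix $\eta\in(0,1)$ and put $L=\ln(3/\eta)$. Given a minimizer of (1) with $A>0$, let $\bar\sigma=\sigma$ if $s\ge0$ and $\bar\sigma=-\sigma$ otherwise. Define
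$$\nu=\frac{\beta|s|}{A},\qquad \varepsilon=\nu+\sqrt{\frac{2L}{k}}.$$
If $K$ is invertible, put $M=K^{-1}$, write $\|M\|$ for its operator norm, and define
$$V=\left(\sqrt{4pq\operatorname{tr}M+(\bar\sigma-\mu\mathbf 1)^\top M(\bar\sigma-\mu\mathbf 1)}+\sqrt{8L\|M\|}\right)^2 .$$

**Theorem 4 (full form of Theorem 1).** *Under Constraints 1–3, with probability at least $1-\eta$, every minimizer of (1) with $A>0$ and $\varepsilon<\mu/2$ satisfies $|s|\ge a+b$, where*
$$a=\frac12\ln\frac{p-\varepsilon}{q+\varepsilon},\qquad b=\frac{2(\mu-2\varepsilon)A}{V}.$$
*Here $a$ is replaced by $0$ for the hard margin, and $b$ is replaced by $0$ if $K$ is singular.*

We use Hoeffding's inequality and the following fact (Boucheron et al., 2013, Theorem 6.10). If $F$ is convex and $1$-Lipschitz on $[0,1]^n$, and its arguments are independent, then $\Pr[F>\mathbb EF+t]\le e^{-t^2/2}$. After rescaling, for any fixed vector $v$, fixed positive definite $M$, and $\sigma'$ distributed as $\sigma$,
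$$\|M^{1/2}(\sigma'-v)\|\le\sqrt{4pq\operatorname{tr}M+(v-\mu\mathbf 1)^\top M(v-\mu\mathbf 1)}+\sqrt{8L\|M\|}\tag{4}$$
with probability at least $1-\eta/3$. The first term bounds the expectation by Jensen's inequality.

*Proof.* **Reduction to a rank.** Let $J^*(\sigma)=\inf J_\sigma$, and let $\sigma'$ be an independent copy of $\sigma$. Call $\sigma$ *exceptional* if
$$\Pr\nolimits_{\sigma'}\big[J^*(\sigma')\ge J^*(\sigma)\big]\le\eta .$$
The exceptional set has probability at most $\eta$. Indeed, if $\sigma^\circ$ has the smallest value of $J^*$ in this set, the set is contained in $\{\sigma:J^*(\sigma)\ge J^*(\sigma^\circ)\}$.

It therefore suffices to fix $\sigma$ and a minimizer with $|s|<a+b$, and to show that $\sigma$ is exceptional. From now on only $\sigma'$ is random. Replacing $(\sigma,s)$ by $(\bar\sigma,|s|)$ changes neither the margins nor the objective. So we may take $s\ge0$, with group vector $\bar\sigma$ and objective value $J^*(\sigma)$. By (2), $\alpha\cdot\bar\sigma=\nu A$.

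**A typical redraw.** Put $d=\sigma'-\bar\sigma$ and
$$X=\frac2A\sum_{i:\,d_i=-2}\alpha_i,\qquad Y=\frac2A\sum_{i:\,d_i=2}\alpha_i .$$
The points with $\bar\sigma_i=\pm1$ carry dual weight $A(1\pm\nu)/2$. Hence $\mathbb EX=q(1+\nu)$ and $\mathbb EY=p(1-\nu)$. Hoeffding's inequality bounds each one-sided deviation of size $t$ by $e^{-kt^2/2}$. Together with (4), this shows that with probability at least $1-\eta$,
$$X\le q+\varepsilon,\qquad Y\ge p-\varepsilon,\qquad d^\top Md\le V.\tag{5}$$
The last condition is imposed only when $K$ is invertible. On this event,
$$\alpha\cdot d=A(Y-X)\ge A(\mu-2\varepsilon)>0 .$$
We show that (5) implies $J^*(\sigma')<J^*(\sigma)$, which completes the proof.

**The case $s>0$.** Split $s=s_1+s_2$, where $s_1=sa/(a+b)$ and $s_2=sb/(a+b)$. Keep $\theta$ and $s$, and replace $w$ by
$$w'=w-s_2\sum_i(Md)_i\,z_i ,$$
with $w'=w$ if $b=0$. Then $\langle w'-w,z_i\rangle=-s_2d_i$. Under $\sigma'$, the new margins are therefore $m_i+s_1d_i$.

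If $b>0$, then $0<s_2<b$. By (2) and (5),
$$\tfrac12\left(\|w'\|^2-\|w\|^2\right)=-s_2\,\alpha\cdot d+\tfrac12s_2^2\,d^\top Md\le s_2\left(\tfrac12s_2V-A(\mu-2\varepsilon)\right)<0 .$$

If $a=0$, the margins are unchanged. If $a>0$, the loss is smooth and $0<s_1<a$. Concavity of $\psi$ gives $\ell(m_i+t)-\ell(m_i)\le\lambda\alpha_i(e^{-t}-1)$ for every real $t$. The total loss thus changes by at most
$$\frac{\lambda A}2\Big[X(e^{2s_1}-1)+Y(e^{-2s_1}-1)\Big]=\frac{\lambda A}2\,(1-e^{-2s_1})\,(Xe^{2s_1}-Y)<0 .$$

Neither the penalty nor the loss increases, and at least one strictly decreases.

**The case $s=0$.** Now $J_{\sigma'}(\theta,w,0)=J^*(\sigma)$ and $\alpha\cdot\sigma'=\alpha\cdot d>0$. For a smooth loss, the derivative of $J_{\sigma'}$ in $s$ is $-\lambda\,\alpha\cdot\sigma'<0$. For the hard margin, $b>0$, so $K$ is invertible. Take spurious weight $t$ and $w'=w-t\sum_i(M\sigma')_iz_i$. The margins are unchanged, and the objective changes by $-\lambda t\,\alpha\cdot\sigma'+O(t^2)$. This is negative for small $t>0$. ∎

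For a linear model, consider also the fit with $s$ fixed at $0$, which does not depend on $\sigma$. Assume it has a minimizer with nonzero dual weights $\alpha^0$. Define $A_0$ and $k_0$ from $\alpha^0$ in the same way as $A$ and $k$.

**Corollary 5.** *Consider a sequence of linear problems with $p$ fixed. Suppose that $k\to\infty$, $k_0\to\infty$ and $\nu\to0$ in probability. If $K$ is invertible, suppose also that $\operatorname{tr}M/\|M\|\to\infty$. Then $s$ is at least $1-o_P(1)$ times the right side of (3), with the conventions of Theorem 1.*

*Proof.* Let $m_i^0$ be the margins and $J_0$ the objective value of the fit with $s=0$. The number $-\lambda\alpha_i^0$ is a subgradient of $\ell$ at $m_i^0$. Convexity and the optimality conditions for that fit give
$$J_\sigma(\theta,w,s)\ge J_0-\lambda s\,\alpha^0\cdot\sigma$$
for all $(\theta,w,s)$. So no minimizer has $s<0$ when $\alpha^0\cdot\sigma>0$. By Hoeffding's inequality, this condition fails with probability at most $e^{-\mu^2k_0/2}$.

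Thus $\bar\sigma=\sigma$ with probability tending to one. Let $\eta\to0$ slowly enough that $\varepsilon\to0$ in probability and $L\|M\|/\operatorname{tr}M\to0$. Since $M$ is fixed, (4) with $v=\mu\mathbf 1$ gives $V\le(8pq+o_P(1))\operatorname{tr}M$. Now apply Theorem 4. ∎

**Remark.** For the linear max-margin classifier with invertible $K$, we have $\|\alpha\|^2\le\|M\|\,\|w\|^2\le\|M\|A$. Hence $k\ge A/\|M\|$, and likewise $k_0\ge A_0/\|M\|\ge A/\|M\|$. Also $\nu\le\sqrt{\beta/A}$. So whenever the geometric term is bounded away from zero, the corollary needs only $\operatorname{tr}M/\|M\|\to\infty$ and $\beta/A\to0$.

### A.2 Settings in which Theorem 1 is exact

All three models below are linear with no intercept. Let $n_+$ and $n_-$ be the group sizes, and let $n\to\infty$.

**The four-point task.** Take $z_i=1$, the exponential loss, $\beta=1$ and $\lambda$ fixed. Equation (2) gives
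$$s+\operatorname{artanh}(s/A)=\tfrac12\ln(n_+/n_-),$$
so $s$ is bounded in probability. It also gives $w=A$, and hence $\lambda Ae^{A}\ge ne^{-|s|}$. Thus $A\to\infty$ and $s\to\frac12\ln(p/q)$ in probability.

**Orthonormal features.** Take $K=I$, the exponential loss, $\beta=1$ and $\lambda$ fixed. The dual weights take one value $\alpha_\pm$ in each group, and $\lambda\alpha_\pm=e^{-\alpha_\pm\mp s}$. Therefore
$$2s=\ln(\alpha_-/\alpha_+)+\alpha_--\alpha_+,\qquad n_\pm\alpha_\pm=\tfrac12(A\pm s).$$
Comparison with the zero classifier gives $|s|=O(\sqrt n)$. One of the groups has $\lambda\alpha e^{\alpha}\ge1$, so $A$ is at least a constant times $n$ with probability tending to one. Hence $s/A\to0$, and
$$s=(1+o_P(1))\left(\frac12\ln\frac pq+\frac{\mu}{4pq}\cdot\frac An\right).$$

**All points are support vectors.** Take the hard margin, with $K$ invertible and all margins equal to $1$ with probability tending to one. Assume that $\operatorname{tr}M/\|M\|$ and $A/\|M\|$ tend to infinity and that $\nu\to0$. Then $\alpha=Mu$, where $u=\mathbf 1-s\sigma$, and $u^\top Mu=\|w\|^2\le A$.

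Write $v=\sigma-\mu\mathbf 1=v_\perp+t\mathbf 1$ with $v_\perp^\top M\mathbf 1=0$. Since $\mathbb E(v^\top M\mathbf 1)^2\le\|M\|\,\mathbf 1^\top M\mathbf 1$, we have $t^2\,\mathbf 1^\top M\mathbf 1=O_P(\|M\|)$. Also $v^\top Mv$ has mean $4pq\operatorname{tr}M$ and variance $O(\|M\|\operatorname{tr}M)$. By (2) and Cauchy–Schwarz,
$$\mu A-\beta s=-v\cdot\alpha=s\,v_\perp^\top Mv_\perp-t\,\mathbf 1^\top Mu=s\,(4pq+o_P(1))\operatorname{tr}M+O_P\big(\sqrt{\|M\|A}\big).$$
Thus $s=(1+o_P(1))\,\mu A/(4pq\operatorname{tr}M)$.

### A.3 Proof of Theorem 2 on the sign of the spurious weight

We use the biased Erdős–Ko–Rado theorem (Ahlswede and Katona, 1977; see Friedgut, 2008). Let $\mathcal F$ be a family of subsets of $[n]$ in which any two members, possibly equal, intersect. If a random set contains each element independently with probability $q\le1/2$, then it belongs to $\mathcal F$ with probability at most $q$.

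Call $\sigma$ *reversed* if minimizers exist and all have $s<0$. It suffices to show that the minority sets $\{i:\sigma_i=-1\}$ of reversed vectors intersect pairwise.

Suppose that reversed vectors $\sigma$ and $\sigma'$ have disjoint minority sets. Then $\sigma'\ge-\sigma$ coordinatewise. Let $(f,s)$ be a minimizer for $\sigma$. Since $|s|\sigma_i'\ge s\sigma_i$, every margin of $(f,|s|)$ under $\sigma'$ is at least the corresponding margin of $(f,s)$ under $\sigma$. The penalties agree, so the optimal value for $\sigma'$ is at most that for $\sigma$. By symmetry, the two values are equal. Hence $(f,|s|)$ is a minimizer for $\sigma'$ with positive spurious weight, a contradiction.

For equality, take the max-margin classifier with no intercept, $\beta=1$, $z_1=1$ and $z_i=3$ for $i>1$. Its solution is $(w,s)=(\frac12,\frac12\sigma_1)$. ∎

### A.4 Proof of Theorem 3 on gradient flow

**The task.** We choose constants in this order: a large $r$, a large integer $m$, and a small $\delta$. Put $D=\delta^{-4}$. Let $e_0,e_1,f_1,\dots,e_m,f_m$ be orthonormal, and call $(e_j,f_j)$ *block* $j$. Draw $y$ uniformly and set $x_{\mathrm{inv}}=yz$, where $z$ is independent of $y$ and distributed as follows.

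| Type | $z$ | Probability |
|---|---|---|
| rare point of block $j$ | $e_j$ | $r/(mn)$ |
| guide of block $j$ | $e_j+f_j/\delta$ | $(\ln n)/n$ |
| wall of block $j$ | $D(-e_j+\delta^2f_j)+e_0$ | $(\ln n)/n$ |
| clock | $De_0$ | the remainder |

The groups are drawn independently, and test domains change only $p$. The vector $e_0+\sum_j(e_j+2\delta^{-2}f_j)$ has positive inner product with every $z$, so the task is easy-to-learn.

Let $r_+$ and $r_-$ count the rare samples in the two groups. They converge to independent Poisson variables with means $pr$ and $qr$. Choose $r$ and then $m$ so that, for large $n$, the following hold with probability at least $1-\eta$:

- the rare samples lie in distinct blocks;
- $r_-\ge1$ and $s_0:=(r_+-r_-)/(r_++r_-+1)\ge\mu/2$;
- every guide and every wall occurs in each group between $1$ and $(\ln n)^2$ times;
- the clock occurs in each group at least $qn/2$ times.

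There are finitely many configurations of rare samples, so it suffices to treat one. A block containing a rare sample is a *majority* or *minority* block according to that sample's group $\sigma_j$.

**A piecewise-linear limit.** Index the sampled pairs $\tilde z=(z,\sigma)$ by $\iota$, with counts $n_\iota$. Let $\mathbf w$ be the full weight vector, including $w_{\mathrm{sp}}$. The flow is $\dot{\mathbf w}=-\nabla\mathcal L$, where $\mathcal L=\sum_\iota n_\iota e^{-\langle\mathbf w,\tilde z_\iota\rangle}$. Set
$$N=\frac{\ln n}{D^2},\qquad W_n=\frac{\mathbf w}{N},\qquad d\tau=\frac{\mathcal L}{N}\,dt .$$
Then $dW_n/d\tau=\sum_\iota\pi_\iota\tilde z_\iota$, where $\pi_\iota$ is the share of $\mathcal L$ due to $\iota$.

Let $F_\iota(W)=\langle W,\tilde z_\iota\rangle-D^2$ for the two clock types, and $F_\iota(W)=\langle W,\tilde z_\iota\rangle$ otherwise. Put $H=\min_\iota F_\iota$, and call $\iota$ *active* when $F_\iota=H$. The bounds on the counts give $-N^{-1}\ln\mathcal L=H(W_n)+o(1)$ uniformly. They also give $\pi_\iota\to0$ uniformly wherever $F_\iota-H$ is bounded away from zero.

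The integrals $\int_0^\tau\pi_\iota$ are nondecreasing and $1$-Lipschitz. By the Arzelà–Ascoli theorem, every subsequence has a further subsequence converging uniformly on bounded intervals. The limit has the form
$$W(\tau)=\sum_\iota\Pi_\iota(\tau)\,\tilde z_\iota,\qquad\sum_\iota\Pi_\iota(\tau)=\tau,$$
where each $\Pi_\iota$ is nondecreasing and increases only while $\iota$ is active. Thus $W'$ is almost everywhere a supergradient of the concave function $H$. The distance between two such paths is nonincreasing, so $W$ is unique and $W_n\to W$.

By separability, the convex hull of the $\tilde z_\iota$ avoids the origin. So the $\tau$-derivative of $-N^{-1}\ln\mathcal L$, which equals $\|dW_n/d\tau\|^2$, is bounded away from zero. Hence $H(W(\tau))$ increases strictly to infinity. Since $dt/d\tau=N/\mathcal L$, we get $N^{-1}\ln t\to H(W(\tau))$ for each $\tau>0$.

Put
$$\kappa=\mu/8,\qquad H^*=1+\kappa\delta^3,\qquad t_n=e^{NH^*},$$
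and define $\tau^*$ by $H(W(\tau^*))=H^*$. Then $\mathbf w(t_n)/N\to W(\tau^*)$. It remains to show that the spurious coordinate $s$ of $W(\tau^*)$ is at most $-\kappa\delta^3/2$. The theorem then holds with $c=\kappa\delta^{11}/3$.

**The initial phase.** For $\tau<1$, only the clocks are active and $W=D\tau e_0$. At $\tau=1$ we have $H=0$. From then on, write the invariant part of $W$ as $(D+\gamma)e_0+\sum_j(\xi_je_j+\zeta_jf_j)$. The functions $F_\iota$ become
$$\begin{aligned}
&\text{rare: }\ \xi_j+\sigma_js, &&\text{guide: }\ \xi_j+\zeta_j/\delta\pm s,\\
&\text{clock: }\ D\gamma\pm s, &&\text{wall: }\ D(1-\xi_j+\delta^2\zeta_j)+\gamma\pm s .
\end{aligned}$$

**Bounds valid on $[1,\tau^*]$.** Below, $O(\cdot)$ refers to $\delta\to0$, with constants depending only on $m$ and $p$.

The point $W^\circ$ with $\xi_j=H^*$, $\zeta_j=\gamma=1$ and $s=0$ has $H(W^\circ)\ge H^*$. Concavity gives $\langle W',W^\circ-W\rangle\ge0$ until time $\tau^*$. So $\|W-W^\circ\|$ is nonincreasing, and $\xi_j,\zeta_j,\gamma,s$ are all $O(1)$.

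Let $\rho_j$, $G_j$, $U_j/D$ and $C$ be the total weights $\Pi$ accumulated after time $1$ by the rare point, guides and walls of block $j$, and by the clocks. Then
$$\xi_j=\rho_j+G_j-U_j,\qquad \zeta_j=G_j/\delta+\delta^2U_j,\qquad \gamma=DC+\sum_jU_j/D .\tag{6}$$
In particular, each $\zeta_j$ is nonnegative and nondecreasing. Moreover $G_j=O(\delta)$, $U_j/D=O(\delta^2)$ and $C=O(\delta^4)$. Consequently
$$s=\sum_j\sigma_j\rho_j+O(\delta).\tag{7}$$
The wall inequalities $F_\iota\ge H$ give
$$\xi_j\le1+\delta^2\zeta_j+O(\delta^4),\tag{8}$$
with equality up to $O(\delta^4)$ whenever a wall of block $j$ is active.

**Before any wall is active.** The other functions $F_\iota$ are linear in $(\xi,\zeta,\gamma,s)$. So the path follows the ray $H\cdot W^1$, where $W^1$ is the least-norm vector that makes all of them at least $1$. Indeed, by the optimality conditions, $W^1/\|W^1\|^2$ is a convex combination of the vectors active on this ray.

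Let $W^0$ be the least-norm solution of the rare constraints alone. It has $s=s_0$, has $\xi_j=1-\sigma_js_0$ in occupied blocks, and is zero elsewhere. Setting $\zeta_j=2\delta$ and $\gamma=2/D$ makes it satisfy the guide and clock constraints as well. Therefore
$$\|W^1-W^0\|^2\le\|W^1\|^2-\|W^0\|^2=O(\delta^2).$$

By (8), the first walls to become active belong to the minority blocks. By symmetry, they do so at a common time $\tau_1$, when $H=1/(1+s_0)+O(\delta)<1$. Up to this time $s\ge0$. At time $\tau_1$, each majority block has $\xi_j<1$, and its guide inequality gives
$$\zeta_j/\delta\ge H+s-\xi_j=\frac{2s_0}{1+s_0}+O(\delta)\ge\frac\mu2.\tag{9}$$
Since $\zeta_j$ is nondecreasing, the bound $\zeta_j\ge\mu\delta/2$ persists.

**From $\tau_1$ to $\tau^*$.** We repeatedly use the fact that a Lipschitz function cannot fall below a level if its derivative is almost everywhere nonnegative below that level, along with the corresponding statement for rising.

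1. *Minority blocks keep $\xi_j\ge1-O(\delta^4)$.* This holds at $\tau_1$. By (6), $\xi_j$ decreases only when a wall of its block is active, and then the equality case of (8) applies.

2. *We have $s\ge-\kappa\delta^3-O(\delta^4)$.* When $s<0$, an active guide, wall or clock must have $\sigma=+1$, so it pushes $s$ upward. Hence $s$ can then decrease only if a minority rare point is active. In that case $s=\xi_j-H$, and Step 1 gives the bound.

3. *No wall of a majority block becomes active.* The minority rare inequality and (8) give $H+s\le1+O(\delta^2)$. With Step 2, this gives $H+|s|\le1+O(\delta^2)$. In a majority block, $\xi_j$ increases only when its rare point or one of its guides is active. In the first case,
$$\xi_j=H-s\le1+2\kappa\delta^3+O(\delta^4).$$
In the second case, $\xi_j=H+|s|-\zeta_j/\delta<1$ by (9). So the displayed upper bound on $\xi_j$ holds throughout. An active wall would require $\xi_j\ge1+\frac\mu2\delta^3-O(\delta^4)$, which is impossible because $2\kappa=\mu/4$.

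4. *Minority blocks have $U_j=O(1)$.* By Step 3 and (6), majority blocks have $U_j=0$ and $\rho_j\le\xi_j=O(1)$. By (7), the minority weights $\rho_j$ are then $O(1)$. Now use the first equation of (6).

5. *Minority blocks have $\zeta_j=O(\delta^2)$.* Suppose that a guide of such a block is active at some time in $[1,\tau^*]$. The rare inequality $\xi_j\ge H+s$ and Step 2 give
$$\zeta_j/\delta=H+|s|-\xi_j\le|s|-s=O(\delta^3).$$
Since $G_j\le\delta\zeta_j$ and $G_j$ increases only at such times, $G_j=O(\delta^5)$ throughout. The claim follows from (6) and Step 4.

Finally, take any minority block at time $\tau^*$. Its rare inequality, (8) and Step 5 give
$$s\le\xi_j-H^*\le\delta^2\zeta_j-\kappa\delta^3+O(\delta^4)=-\kappa\delta^3+O(\delta^4).$$
For small $\delta$, this is at most $-\kappa\delta^3/2$. ∎
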